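# NEARLY SQUARE-ROOT LOCAL CONVERGENCE OF A CONJUGATE GRADIENT METHOD UNDER EVERY WOLFE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract**

With exact line searches, conjugate gradient methods reduce the error on a strictly convex quadratic with condition number $\kappa$ by a fixed factor in $O(\sqrt\kappa)$ iterations. The usual proof fails when the line searches are inexact. The members of the extended class of Dai and Yuan differ only in how they react to line search errors, and those authors suggested making this reaction adaptive. This paper gives an adaptive formula for $\beta_k$ that needs $\sqrt\kappa\,\exp(O(\sqrt{\log 2\kappa}))=\kappa^{1/2+o(1)}$ iterations on strictly convex quadratics, for every sequence of stepsizes satisfying the Wolfe conditions with arbitrary fixed constants. The same rate holds asymptotically whenever the iterates converge to a nondegenerate minimizer of a twice continuously differentiable function. The method is a restarted two-term recurrence with $\beta_k>0$ between restarts. It needs no eigenvalue estimates and no evaluations outside the line search, and it converges globally under the standard assumptions.

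**Key words:** conjugate gradient, Wolfe line search, rate of convergence, condition number.

**AMS classifications:** 65K05, 90C30.

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in \mathbb R^n, \tag{1.1}$$

for a smooth function $f$ with gradient $g$. A conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

where $g_k=g(x_k)$. The stepsize $\alpha_k>0$ usually comes from a line search that promises only the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.5}$$

with fixed $0<\delta<\sigma<1$.

Dai and Yuan [3] studied the class

$$\beta_k=\frac{\|g_k\|^2}{\lambda\|g_{k-1}\|^2+(1-\lambda)d_{k-1}^Ty_{k-1}},\qquad y_{k-1}=g_k-g_{k-1}, \tag{1.6}$$

which contains the Fletcher–Reeves (FR) method [6] at $\lambda=1$ and the method of [2] at $\lambda=0$. For every real $\lambda$ they found line search tolerances that give descent and $\liminf\|g_k\|=0$. They ended by proposing that $\lambda$ be chosen from current information.

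All members of (1.6) coincide when the line searches are exact. A choice of $\lambda$ is therefore a way of responding to line search errors. This raises the question of how much of the speed of the exact method a suitable response can preserve.

With exact searches, a strictly convex quadratic is minimized to relative accuracy $\epsilon$ in $O(\sqrt\kappa\log(2/\epsilon))$ iterations, and no bound independent of the dimension has a smaller power of $\kappa$ [13]. Fast local convergence of restarted methods was proved by Cohen [1] for exact searches, and by Lenard [10] for searches that become exact in the limit. For fixed Wolfe constants and arbitrary admissible steps, we know of no published bound for a method (1.2)–(1.3) that improves on the order $\kappa$ of steepest descent. One obstacle is the jamming described by Powell [15]: an FR direction that is almost orthogonal to the gradient tends to be followed by many more.

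The methods of Karimi and Vavasis [8] and of Neumaier, Kimiaei and Azmi [14] keep the behaviour of the linear method by using stepsize rules that are exact on quadratics. He and Zhang [7] accelerate a two-term recurrence on general convex functions by prescribing random stepsizes. Here the method has no control over which Wolfe step is taken.

This paper shows that almost all of the speed can be preserved. We give one rule for $\beta_k$ with the following properties. In the statements,

$$\Phi(\kappa)=\sqrt\kappa\,\exp\big(C\sqrt{\log 2\kappa}\big), \tag{1.7}$$

where $C$ depends only on $\delta$ and $\sigma$.

1. On a strictly convex quadratic with minimizer $x^*$, every sequence of Wolfe steps gives
$$f(x_{k+1})-f(x^*)\le2e^{-k/\Phi(\kappa)}\,[f(x_1)-f(x^*)]. \tag{1.8}$$
2. If the iterates converge to a point near which $f$ is twice continuously differentiable, and the Hessian there is positive definite with condition number $\kappa$, then the rate in (1.8) holds asymptotically.
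3. If $f$ is bounded below and $g$ is Lipschitz continuous, then every direction is a descent direction and $\min_{j\le k}\|g_j\|^2=O(1/k)$.

Between restarts $\beta_k$ is positive. On quadratics it stays within constant factors of the FR value, and with exact searches it equals that value. These bounds matter because huge values of $\beta_k$ of either sign would repeat the search along almost the same line, which is an accurate line search in disguise.

The rule keeps a few running sums of past line search errors and steers them towards zero. The analysis uses quantities that are conserved for arbitrary $\alpha_k$ and $\beta_k$ once these sums are included. They are modelled on the spectral invariants of ellipsoidal billiards in Moser and Veselov [12]. Cancelling bounded errors to high order by controlling their iterated sums is the principle of sigma-delta modulation, for which see Daubechies and DeVore [5]. The related control problem was treated by Teel [16].

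Section 2 rewrites the iteration and relates progress to the stepsizes. Section 3 defines the method, and Section 4 proves the three properties. Section 5 discusses the limits of the results.

## 2. Preliminaries

We suppose that $g_k\ne0$ for all $k$, since the method stops at a stationary point. Global convergence is proved under the first assumption below, and the rate under the second.

**Assumption 2.1** *The function $f$ has a lower bound $f_{\rm low}$, and $g$ is Lipschitz continuous with constant $L_0$ on a neighborhood of $\{x:f(x)\le f(x_1)\}$.*

**Assumption 2.2** *A convex set $\Omega$ contains a stationary point $x^*$ and the iterates under consideration. There are a symmetric matrix $A$ with eigenvalues in $[\mu,L]$, $\mu>0$, and a number $\eta\in[0,\delta/8]$ such that*

$$\|g(x)-g(\tilde x)-A(x-\tilde x)\|\le\eta\mu\|x-\tilde x\|\quad\text{for all }x,\tilde x\in\Omega. \tag{2.1}$$

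We then write $\kappa=L/\mu$, $f^*=f(x^*)$ and $\|p\|_A^2=p^TAp$. Strictly convex quadratics satisfy Assumption 2.2 with $\eta=0$. In general the assumption makes $f$ strongly convex on $\Omega$ with modulus $\mu/2$.

It is convenient to prescribe the slope of a rescaled direction instead of $\beta_k$. Starting from $p_0=0$, and given numbers $r_k$, put

$$a_k=g_k^Tp_{k-1},\qquad\omega_k=a_k+r_k,\qquad w_k=\frac{\omega_k}{\|g_k\|^2}, \tag{2.2}$$

$$p_k=p_{k-1}-w_kg_k,\qquad d_k=p_k/w_k. \tag{2.3}$$

Then $g_k^Tp_k=-r_k$, and (1.3) holds with

$$\beta_k=\frac{w_{k-1}}{w_k}=\frac{\omega_{k-1}}{\omega_k}\,\frac{\|g_k\|^2}{\|g_{k-1}\|^2}. \tag{2.4}$$

After the line search, put

$$t_k=\frac{\alpha_k}{w_k},\qquad l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\qquad\tau_k=p_k^Ty_k=(1-l_k)r_k. \tag{2.5}$$

Thus $x_{k+1}=x_k+t_kp_k$ and $a_{k+1}=-l_kr_k$.

The denominator of (1.6), multiplied by $w_{k-1}$, equals $a_k+r_{k-1}-\lambda(a_k-a_{k-1})$. Hence (2.4) agrees with (1.6) if and only if

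$$r_k-r_{k-1}=-\lambda(a_k-a_{k-1}). \tag{2.6}$$

A constant $\lambda$ is therefore the rule $r_k=1-\lambda a_k$. Any other rule is a choice of $\lambda=\lambda_k$ at each iteration with $a_k\neq a_{k-1}$. We shall take

$$r_k=\max\Big\{\tfrac14,\ \nu-a_k,\ \min\{1+z_k,B\}\Big\},\qquad\nu=\frac{1-\sigma}4,\quad B=\frac2\delta, \tag{2.7}$$

with $z_k$ specified in Section 3. The next two lemmas hold for arbitrary real $z_k$.

**Lemma 2.3** *Consider (2.2), (2.3) and (2.7) with Wolfe steps. Then*

$$\tfrac14\le r_k\le B,\qquad\omega_k\ge\nu,\qquad\tau_k\ge\nu. \tag{2.8}$$

*In particular $d_k$ is a descent direction, and $\beta_k>0$ for $k\ge2$. Under Assumption 2.2 we also have*

$$\big|\tau_k-t_k\|p_k\|_A^2\big|\le\eta t_k\|p_k\|_A^2, \tag{2.9}$$

$$\delta-1\le l_k\le\sigma,\qquad\omega_k\le2B,\qquad\tau_k\le2B, \tag{2.10}$$

*and the numbers $Q_k=\|g_k\|\,\|p_{k-1}\|_A$ satisfy*

$$\|g_k\|\,\|p_k\|_A\le Q_k+2B\sqrt L,\qquad Q_{k+1}\le Q_k+6B\sqrt L. \tag{2.11}$$

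**Proof** We have $a_1=0$. If $r_{k-1}\in[\frac14,B]$, then (1.5) gives $l_{k-1}\le\sigma$, and so

$$\nu-a_k\le\tfrac14+\sigma\big(r_{k-1}-\tfrac14\big)\le B. \tag{2.12}$$

Relation (2.8) follows by induction.

Under Assumption 2.2 we can write

$$g_{k+1}=g_k+t_kAp_k+\xi_k,\qquad\|\xi_k\|\le\eta\mu t_k\|p_k\|\le\eta\sqrt\mu\,t_k\|p_k\|_A, \tag{2.13}$$

which gives (2.9). Integrating (2.1) along the step yields

$$f(x_{k+1})-f(x_k)\ge-t_kr_k+\tfrac12(1-\eta)t_k^2\|p_k\|_A^2 .$$

Together with (1.4) and (2.9), this shows that $1-l_k\le2(1-\delta)(1+\eta)/(1-\eta)\le2-\delta$. Hence (2.10) holds.

The first part of (2.11) follows from $\|p_k\|_A\le\|p_{k-1}\|_A+\omega_k\sqrt L/\|g_k\|$. For the second part, (2.13) and (2.9) give $\|g_{k+1}\|\le\|g_k\|+2\tau_k\sqrt L/\|p_k\|_A$. □

**Lemma 2.4** *In the setting of Lemma 2.3, let Assumption 2.2 hold. If $\sum_{k=1}^N\sqrt{\alpha_k}>\sqrt{8/\mu}$, then*

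$$f(x_{N+1})-f^*\le(1+\delta^2/32)^{-1}[f(x_1)-f^*]. \tag{2.14}$$

**Proof** Let $T=\sum_{k\le N}t_k$, $W=\sum_{k\le N}w_k$ and $F=f(x_N)-f^*>0$. Since $\alpha_k=t_kw_k$, the Cauchy–Schwarz inequality gives $TW>8/\mu$. Also $\|p_k\|^2-\|p_{k-1}\|^2=w_k(r_k-a_k)\le2Bw_k$, so $\|p_k\|^2\le2BW$ for $k\le N$.

We use convexity, summation by parts and $\|x_N-x^*\|^2\le4F/\mu$ to obtain

$$\begin{aligned}FW\le\sum_{k\le N}w_kg_k^T(x_k-x^*)&=\sum_{k<N}t_k\|p_k\|^2-p_N^T(x_N-x^*)\\&\le2BWT+\sqrt{8BWF/\mu}.\end{aligned}$$

If $4BT\le F$, this implies $W\le32B/(\mu F)$ and hence $TW\le8/\mu$, a contradiction. Therefore $T>F/(4B)$. By (1.4) and (2.8),

$$f(x_1)-f(x_{N+1})\ge\delta T/4\ge\delta^2F/32 .$$

Since $F\ge f(x_{N+1})-f^*$, we get (2.14). □

It is thus enough to keep the stepsizes from becoming much smaller than $1/L$ for a little more than $\sqrt\kappa$ iterations.

## 3. The method

The method works in cycles, each beginning with a steepest descent step. A cycle has a length $N$, an order $m\ge2$ and a parameter $R>1$. We put

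$$M=2m-2,\qquad\gamma_j=R^{\,j-m}\quad(0\le j\le m).$$

The cycle stores scalars $u_1,\dots,u_m$, $e_1,\dots,e_m$ and $c_1,\dots,c_{m-1}$, which we call *registers*. Within a cycle the iterations are numbered from 1. At iteration $k\ge2$ we use the positive scales

$$U_k=\|g_k\|^2,\qquad E_k=\frac{\tau_{k-1}}{t_{k-1}},\qquad J_k=U_kE_k,\qquad\rho_k=\frac{\sqrt{J_k}}R, \tag{3.1}$$

and the scaled values

$$\bar u_j=\frac{\rho_k^{2j}}{U_k}u_j,\qquad\bar e_j=\frac{\rho_k^{2j}}{E_k}e_j,\qquad\bar c_j=\frac{\rho_k^{2j+1}}{\sqrt{J_k}}c_j. \tag{3.2}$$

From these we form $s_1,\dots,s_m$ and $v_0,\dots,v_M$ by

$$s_j=\bar u_j+\bar e_j,\qquad v_{2j}=\tfrac12(-1)^j(\bar u_{j+1}-\bar e_{j+1}),\qquad v_{2j-1}=(-1)^j\bar c_j. \tag{3.3}$$

**Algorithm 3.1 (one cycle)** Set $p_0=0$ and $z_1=0$, and set all registers to zero. For $k=1,\dots,N$ do the following, omitting Step 1 when $k=1$.

*Step 1.*

(a) If some scaled register exceeds $R^{-3/2}$ in modulus, set all registers to zero. We call this a *clearing*. It does not affect $p_{k-1}$.

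(b) For $j=1,\dots,m$, change $u_j$ and $e_j$ so that $\frac12\gamma_js_j$ is subtracted from both $\bar u_j$ and $\bar e_j$.

(c) Put
$$z_k=R^2\Big(\bar u_1+\sum_{i=1}^M\binom Miv_i\Big). \tag{3.4}$$

*Step 2.* Compute $d_k$ from (2.2), (2.3) and (2.7). Make the simultaneous replacements, for $1\le j<m$,

$$e_1\leftarrow e_1+w_k(r_k-a_k-1),\quad e_{j+1}\leftarrow e_{j+1}-2w_kc_j+w_k^2u_j,\quad c_j\leftarrow c_j-w_ku_j. \tag{3.5}$$

*Step 3.* Accept any Wolfe stepsize $\alpha_k$ and form $x_{k+1}$. Make the simultaneous replacements, for $1\le j<m$,

$$u_1\leftarrow u_1+t_k(1-2r_k+\tau_k),\quad u_{j+1}\leftarrow u_{j+1}+2t_kc_j+t_k^2e_j,\quad c_j\leftarrow c_j+t_ke_j. \tag{3.6}$$

If all searches are exact, induction shows that the registers stay zero and $r_k=\omega_k=\tau_k=1$. The cycle then consists of $N$ iterations of the FR method, whatever $f$ is.

Since $\kappa$ is unknown, we share the work among cycles of different lengths, in the spirit of [11].

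**Algorithm 3.2** For $i=1,2,\dots$, a cycle of type $i$ has the parameters

$$N_i=2^i,\qquad m_i=\max\big\{2,\lceil\sqrt{i/10}\,\rceil\big\},\qquad R_i=2^{10m_i}.$$

Let $S_i$ be the number of iterations spent so far in cycles of type $i$. Repeatedly choose an $i$ that minimizes $i^2(S_i+N_i)$, and run a cycle of that type from the current point.

**Lemma 3.3** *Number the iterations of Algorithm 3.2 consecutively. Let $n_i(k)$ be the number of cycles of type $i$ that precede the cycle containing iteration $k$. Then, for every $i$,*

$$k\le2i^2N_i\,(n_i(k)+1). \tag{3.7}$$

**Proof** Whenever type $j$ is chosen, $j^2(S_j+N_j)\le i^2(S_i+N_i)$. The right side never decreases. At the end of the cycle containing iteration $k$, we therefore have $S_j\le i^2N_i(n_i(k)+1)/j^2$ for all $j$. Summing over $j$ gives (3.7). □

## 4. Convergence properties

Global convergence follows from the restarts.

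**Theorem 4.1** *Under Assumption 2.1, Algorithm 3.2 produces a descent direction at every iteration, $\liminf\|g_k\|=0$, and*

$$\min_{j\le k}\|g_j\|^2\le\frac{4L_0[f(x_1)-f_{\rm low}]}{\delta(1-\sigma)k}.$$

**Proof** Descent was shown in Lemma 2.3. If a cycle starts at iteration $j$, then $d_j=-g_j$, and (1.5) gives $\alpha_j\ge(1-\sigma)/L_0$. By (1.4), $f$ falls by at least $\delta(1-\sigma)\|g_j\|^2/L_0$ at that iteration. By (3.7) with $i=1$, at least $k/4$ cycles start in the first $k$ iterations. Summing the decreases proves both remaining claims. □

For the rate we first study a single cycle. From here to the end of Theorem 4.5 we suppose that Assumption 2.2 holds and that

$$R\ge C_02^{9m},\qquad N\le R^m,\qquad\eta\le R^{-m-3}, \tag{4.1}$$

where $C_0$ is sufficiently large in terms of $\delta$ and $\sigma$. **All constants in $O(\cdot)$ depend only on $\delta$ and $\sigma$.** In particular they do not depend on $m$, $R$ or $C_0$. We often use $m\le R^{1/2}$.

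Given the current gradient $g$ and the current vector $p$, we extend the registers to all integer indices. Put

$$u_{-i}=g^TA^ig,\quad e_{-i}=p^TA^{i+1}p\quad(i\ge0),\qquad c_{-i}=g^TA^ip\quad(i\ge1),\qquad c_0=g^Tp+\tfrac12 .$$

Entries with indices above those of the registers are zero. The new entries appear only in the analysis, and they are also scaled by (3.2).

Consider the following two maps, each applied at all indices simultaneously:

$$c_j\leftarrow c_j-wu_j,\qquad e_{j+1}\leftarrow e_{j+1}-2wc_j+w^2u_j; \tag{4.2}$$

$$c_j\leftarrow c_j+te_j,\qquad u_{j+1}\leftarrow u_{j+1}+2tc_j+t^2e_j. \tag{4.3}$$

On entries with nonpositive indices, (4.2) is the effect of $p\leftarrow p-wg$, and (4.3) is the effect of $g\leftarrow g+tAp$. Before Step 2 we have $c_0=a_k+\frac12$, and after it $c_0=\frac12-r_k$. Comparison with (3.5) and (3.6) gives the following description.

* Step 2 applies (4.2) with $w=w_k$, and discards the newly created $c_m$ and $e_{m+1}$.
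* Step 3 applies (4.3) with $t=t_k$, and discards the newly created $c_m$ and $u_{m+1}$. It then makes a *correction*, adding $\xi_k$ to $g$ and $t_k(\tau_k-t_k\|p_k\|_A^2)$ to $u_1$. The correction vanishes when $\eta=0$.

**Lemma 4.2** *For all $w$ and $t$, the maps (4.2) and (4.3) preserve each of the finite sums*

$$I_q=\sum_{i+j=q}u_ie_j-\sum_{i+j=q-1}c_ic_j. \tag{4.4}$$

**Proof** Form the formal series $u=\sum u_j\zeta^j$, and likewise $e$ and $c$. Each has finitely many positive powers, so their products are defined. The number $I_q$ is the coefficient of $\zeta^q$ in $ue-\zeta c^2$. For (4.3) we have

$$\big(u+\zeta(2tc+t^2e)\big)e-\zeta(c+te)^2=ue-\zeta c^2 .$$

The map (4.2) is treated by exchanging $u$ and $e$. □

Let $\bar I_q=\rho_k^{2q}I_q/J_k$. This is (4.4) with every entry replaced by its scaled value.

Put $J_1=0$, and call iteration $k$ *jammed* if $J_k\ge R^4L$. A *block* is a maximal set of consecutive jammed iterations of the cycle. *State $k^-$* and *state $k$* mean the entries just before and just after Step 1 of iteration $k$, both scaled with the scales of that iteration.

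Step 1(b) replaces $\bar u_j$ by $(1-\frac12\gamma_j)\bar u_j-\frac12\gamma_j\bar e_j$, and similarly for $\bar e_j$. Hence every scaled register in state $k$ has modulus at most $R^{-3/2}$. Step 1(b) does not change the $v_i$.

**Lemma 4.3** *Let iterations $k$ and $k+1$ be jammed, and let $0\le q\le m$.*

*(i) From state $k$ to state $(k+1)^-$, each scaled register changes by $O(R^{-2})$. Moreover the changes satisfy*

$$\Delta(R^2\bar u_1)=\tau_k[1-(1+l_k)r_k]+O(R^{-1}), \tag{4.5}$$

$$\Delta v_i=\theta_kv_{i-1}+O\big(R^{-1}\max_j|s_j|+R^{-3}\big)\qquad(1\le i\le M), \tag{4.6}$$

$$\rho_k^{2q}\,\Delta I_q/J_k=O(\gamma_qR^{-3}). \tag{4.7}$$

*Here $\nu/R\le\theta_k=O(R^{-1})$, and the right side of (4.6) refers to state $k$.*

*(ii) In states $k$, $(k+1)^-$ and $k+1$,*

$$\bar I_0=1+O(R^{-2}),\qquad\bar I_q=s_q+O(R^{-2})\quad(q\ge1). \tag{4.8}$$

*(iii) If iteration $k+1$ has no clearing, then its Step 1 changes $\bar I_q$ by $-\gamma_qs_q+O(\gamma_qR^{-5/2})$. Here $s_q$ refers to state $(k+1)^-$, and $s_0$ is read as zero.*

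**Proof** For $i\ge1$ we have $u_{-i}\le L^iu_0$, $e_{-i}\le L^ie_0$ and $|c_{-i}|\le L^{i-1/2}\sqrt{u_0e_0}$. At a jammed iteration $L/\rho_k^2\le R^{-2}$. With (2.9) and (2.10), state $k$ therefore satisfies

$$\begin{gathered}\bar u_0,\ \bar e_0=1+O(R^{-2}),\qquad\bar c_0=O(R^{-1}),\qquad\bar u_i,\ \bar e_i,\ \bar c_i=O(R^{-3/2}),\\ \bar u_{-i},\ \bar e_{-i}=O(R^{-2i}),\qquad\bar c_{-i}=O(R^{1-2i})\qquad(i\ge1).\end{gathered} \tag{4.9}$$

Keep the scales of iteration $k$ fixed during Steps 2 and 3. The scaled entries then obey (4.2) and (4.3), with $w$ and $t$ replaced by

$$\bar w=w_kU_k/R=\omega_k/R,\qquad\bar t=t_kE_k/R .$$

Since $\bar w=O(R^{-1})$, the estimates (4.9) still hold after Step 2. By (2.9), $E_{k+1}/E_k=1+O(R^{-2})$, and so

$$\bar t=(\tau_k/R)(1+O(R^{-2})). \tag{4.10}$$

Hence (4.9) also holds after (4.3).

Now consider the correction. By (2.13) and (2.9),

$$\|\xi_k\|/\|g_k\|=O\big(\eta\sqrt{L/J_k}\big)=O(\eta),\qquad\xi_k^Tp_k=O(\eta).$$

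Thus it changes $\bar u_{-i}$ by $O(\eta R^{-2i})$ for $i\ge0$, $\bar c_{-i}$ by $O(\eta R^{1-2i})$ for $i\ge1$, $\bar c_0$ by $O(\eta R^{-1})$, and $\bar u_1$ by $O(\eta R^{-2})$. In particular $U_{k+1}/U_k=1+O(R^{-2})$.

Passing to the scales of iteration $k+1$ therefore multiplies each scaled register by $1+O(mR^{-2})$. This changes it by $O(R^{-3})$.

(i) In the fixed scales, $\bar u_1$ and $\bar e_1$ change by $O(R^{-2})$, and the other registers by $O(R^{-5/2})$. Formula (3.6) shows that $R^2\bar u_1$ changes by $R\bar t\,[1-(1+l_k)r_k]$. With (4.10) this gives (4.5).

Put $\theta_k=\bar t+\bar w$. For $1\le j<m$ the two maps give

$$\Delta\bar c_j=-\bar w\bar u_j+\bar t\bar e_j+O(R^{-3})=-\tfrac12\theta_k(\bar u_j-\bar e_j)+\tfrac12(\bar t-\bar w)s_j+O(R^{-3}),$$

$$\tfrac12\Delta(\bar u_{j+1}-\bar e_{j+1})=\theta_k\bar c_j+O(R^{-3}).$$

In view of (3.3), these relations are (4.6).

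By Lemma 4.2, only the discarding and the correction can change $I_q$. A discarded $\bar c_m$ is $O(R^{-5/2})$, and in (4.4) it multiplies $\bar c_{q-1-m}=O(R^{-1-2(m-q)})$. A discarded $\bar u_{m+1}$ or $\bar e_{m+1}$ is $O(R^{-7/2})$, and it multiplies an entry of size $O(R^{-2-2(m-q)})$. The correction contributes $O(\eta)$, and $\eta\le\gamma_qR^{-3}$ by (4.1). This proves (4.7).

(ii) The estimates (4.9) hold in all three states. The leading terms of (4.4) are $\bar u_0\bar e_0$ for $q=0$, and $\bar u_q\bar e_0+\bar u_0\bar e_q$ for $q\ge1$. Products of two registers contribute $O(mR^{-3})$. Every remaining product contains $\bar c_0$ or an entry with a negative index, and these products sum geometrically to $O(R^{-2})$.

(iii) Let $h_j=\frac12\gamma_js_j=O(\gamma_qR^{j-q}R^{-3/2})$. The change in $\bar I_q$ is

$$-\sum_{j=1}^mh_j(\bar u_{q-j}+\bar e_{q-j})+\sum_{j=1}^{q-1}h_jh_{q-j}.$$

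The term with $j=q$, if present, is $-\gamma_qs_q+O(\gamma_qR^{-7/2})$. A term with $j>q$ is $O(\gamma_qR^{-(j-q)}R^{-3/2})$. A term with $j<q$, in either sum, is $O(\gamma_qR^{-(q-j)}R^{-3})$. Summation proves the claim. □

We apply the lemma with $q=0$. From one state of a block to the next, $I_0$ is multiplied by $1+O(R^{-m-5/2})$ if there is no clearing. If there is a clearing, (4.7) and (4.8) show that the factor is $1+O(R^{-2})$. Since $N\le R^m$ and $I_0=J_k(1+O(R^{-2}))$, we obtain

$$J_{k'}/J_k=1+O(R^{-2}) \tag{4.11}$$

whenever $k\le k'$ lie in one block and at most one of the iterations $k+1,\dots,k'$ has a clearing. The feedback (3.4) is designed to guarantee this last condition.

**Lemma 4.4** *A block contains at most one clearing.*

**Proof** Suppose that $k_0<k_1$ are successive clearings in one block. We estimate the states $k$ with $k_0\le k<k_1$. All registers vanish in state $k_0$, and (4.11) applies throughout this range.

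First we show that

$$s_q=O(R^{-2})\qquad(1\le q\le m). \tag{4.12}$$

Let $X_k=\rho_{k_0}^{2q}I_q/J_{k_0}$, with $I_q$ taken in state $k$. By (4.11), this scaling differs from that of $\bar I_q$ by a factor $1+O(mR^{-2})$, which is bounded. We combine (4.7) with Lemma 4.3(iii), and use (4.8) to replace $s_q$ by $\bar I_q$. The result is

$$X_{k+1}=(1-\gamma_q)X_k+O(\gamma_qR^{-2}).$$

Now $0<\gamma_q\le1$, and $X_{k_0}=O(R^{-2})$ by (4.8). Hence $X_k=O(R^{-2})$ throughout, and (4.8) gives (4.12).

Next we show that

$$z_k=O(1). \tag{4.13}$$

By (4.6), each $v_i$ with $i\ge1$ changes by $O(R^{-5/2})$ per iteration. Step 1(b) changes $R^2\bar u_1$ by $O(\gamma_1R^{1/2})=O(R^{-1/2})$. Therefore (3.4) and (4.5) give

$$z_{k+1}-z_k=\tau_k[1-(1+l_k)r_k]+O(4^mR^{-1/2}). \tag{4.14}$$

For large $C_0$ the last term has modulus at most $\nu/6$. In particular $|z_{k+1}-z_k|\le D$, where $D=4B^2+1$. Recall that $z_{k_0}=0$.

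If $z_k\ge B$, then $r_k=B$, and $(1+l_k)r_k\ge2$ by (2.10). Thus $z_{k+1}<z_k$. It follows that $z_k\le B+D$ throughout.

If $z_k\le-1$, then (2.7) and (2.12) give $r_k-\frac14\le\sigma(r_{k-1}-\frac14)$. Choose an integer $j_0\ge1$ with $\sigma^{j_0}B\le\frac1{12}$. In a run of consecutive iterations with $z_k\le-1$, we have $r_k\le\frac13$ from the $j_0$-th iteration onwards. For those iterations (4.14) gives $z_{k+1}-z_k\ge\nu/3-\nu/6>0$. Hence $z_k\ge-1-j_0D$ throughout, and (4.13) holds.

Finally we bound the $v_i$. For $0\le i\le M$ introduce the binomial transform and its inverse,

$$V_i=\sum_{j=0}^{M-i}\binom{M-i}jv_{i+j},\qquad v_i=\sum_{j=0}^{M-i}(-1)^j\binom{M-i}jV_{i+j}. \tag{4.15}$$

Since $v_0=\bar u_1-\frac12s_1$, we have $V_0=R^{-2}z_k-\frac12s_1=O(R^{-2})$. For $i\ge1$, Pascal's rule gives

$$\sum_{j=0}^{M-i}\binom{M-i}jv_{i+j-1}=V_{i-1}-V_i .$$

Write $V_i(k)$ for the value in state $k$. It follows from (4.6), (4.12) and $\theta_k\ge\nu/R$ that

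$$V_i(k+1)=(1-\theta_k)V_i(k)+\theta_k\big[V_{i-1}(k)+O(2^MR^{-2})\big].$$

Here $0<\theta_k\le1$ and $V_i(k_0)=0$. Consequently

$$\max_k|V_i(k)|\le\max_k|V_{i-1}(k)|+O(2^MR^{-2}).$$

Thus $V_i=O(M2^MR^{-2})$, and (4.15) gives $v_i=O(M4^MR^{-2})$.

By this bound, (4.12) and (3.3), every scaled register in state $k_1-1$ is $O(m16^mR^{-2})$. By Lemma 4.3(i), the same holds in state $k_1^-$. Since $R^{1/2}\ge\sqrt{C_0}\,2^{4.5m}$, these registers are smaller than $R^{-3/2}$ in modulus when $C_0$ is large. This contradicts the clearing at $k_1$. □

We can now show that no choice of Wolfe steps makes the stepsizes collapse.

**Theorem 4.5** *There are constants $C_0$ and $C_1$, depending only on $\delta$ and $\sigma$, with the following property. If Assumption 2.2 and (4.1) hold for a cycle of Algorithm 3.1, then*

$$\alpha_k\ge\frac1{C_1R^4L}\qquad(1\le k\le N). \tag{4.16}$$

*If in addition $N\ge3R^2\sqrt{C_1\kappa}$, then the cycle satisfies (2.14).*

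**Proof** By (2.9), $(1-\eta)Q_k^2\le J_k\le(1+\eta)Q_k^2$. Hence $Q_k=O(R^2\sqrt L)$ at each iteration that is not jammed. The first iteration of a block follows such an iteration, so by (2.11) the same estimate holds there. Lemma 4.4 and (4.11) extend it to the whole block.

Thus $Q_k=O(R^2\sqrt L)$ for all $k\le N$. By Lemma 2.3,

$$\alpha_k=t_kw_k\ge\frac{\tau_k\omega_k}{(1+\eta)\|g_k\|^2\|p_k\|_A^2}\ge\frac{\nu^2}{2(Q_k+2B\sqrt L)^2},$$

which proves (4.16). The additional condition on $N$ gives $\sum_{k\le N}\sqrt{\alpha_k}\ge3/\sqrt\mu$, and Lemma 2.4 applies. □

The main result follows by balancing the order of a cycle against its length.

**Theorem 4.6** *The constant $C$ in (1.7) can be chosen, depending only on $\delta$ and $\sigma$, so that the following holds. Suppose that Assumption 2.2 holds for all iterates of Algorithm 3.2, with $\eta\le1/\Phi(\kappa)$. Then (1.8) holds for every $k$, whichever Wolfe steps are taken. In particular, it holds for every strictly convex quadratic.*

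**Proof** Every type of cycle satisfies $N_i\le R_i^{m_i}$, because $10m_i^2\ge i$. From $m_i\le\sqrt{i/10}+2$ we also have

$$\log_2R_i=O(\sqrt i),\qquad\log_2R_i^{m_i+3}\le i+O(\sqrt i). \tag{4.17}$$

Take $i=\lceil\frac12\log_2\kappa+C_2\sqrt{\log2\kappa}\,\rceil$. If $C_2$ is large in terms of $\delta$ and $\sigma$, then for all $\kappa\ge1$ we have $2^{m_i}\ge C_0$ and $N_i\ge3R_i^2\sqrt{C_1\kappa}$. By (4.17) we can then choose $C$ so that

$$\Phi(\kappa)\ge\max\Big\{R_i^{m_i+3},\ \frac{2i^2N_i}{\log(1+\delta^2/32)}\Big\}. \tag{4.18}$$

Every cycle of type $i$ now satisfies all hypotheses of Theorem 4.5, and hence (2.14). The other cycles do not increase $f$. By Lemma 3.3,

$$\frac{f(x_{k+1})-f^*}{f(x_1)-f^*}\le(1+\delta^2/32)^{1-k/(2i^2N_i)}\le2e^{-k/\Phi(\kappa)}. \qquad\square$$

For a general function we obtain the same rate in the limit.

**Theorem 4.7** *Suppose that the iterates of Algorithm 3.2 converge to $x^*$, that $f$ is twice continuously differentiable near $x^*$, and that $\nabla^2f(x^*)$ is positive definite with condition number $\kappa$. Then $g(x^*)=0$ and, whichever Wolfe steps are taken,*

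$$\limsup_{k\to\infty}\,[f(x_k)-f(x^*)]^{1/k}\le e^{-1/\Phi(\kappa)}. \tag{4.19}$$

**Proof** Near $x^*$ the function is bounded and its gradient is Lipschitz continuous. The proof of Theorem 4.1, applied to the late cycles, gives $g(x^*)=0$.

Let $A=\nabla^2f(x^*)$. On a small ball $\Omega$ about $x^*$, relation (2.1) holds with $\eta=\min\{\delta/8,1/\Phi(\kappa)\}$. All but finitely many cycles lie in $\Omega$. With $i$ as in the previous proof, all but finitely many cycles of type $i$ therefore satisfy (2.14). Lemma 3.3 and (4.18) give (4.19). □

## 5. Some discussions

By (2.6), a constant $\lambda$ in (1.6) sets the next slope from the latest residual slope $a_k$ alone. We have shown that a response based on a few running sums gives the exponent $\frac12$ of exact conjugate gradients, up to a subpolynomial factor. The Wolfe constants affect only that factor. The exponent cannot be lowered in a bound that is independent of $n$, because on quadratics the iterates lie in the usual Krylov spaces [13].

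The method is an adaptive member of (1.6) only in a wide sense. The values $\lambda_k$ given by (2.6) need not be bounded or satisfy the condition of [3]. If $a_k=a_{k-1}$, all values of $\lambda$ give the same $\beta_k$, while (2.7) may give another one.

The rate is local unless $f$ is close to a quadratic in the sense of Theorem 4.6. We claim no accelerated global bound for all smooth strongly convex functions. On that class there are negative results for the FR and Polak–Ribière–Polyak methods with exact searches [4, 13], and for exact minimization over the plane of the gradient and the previous step [9].

The constants were chosen to simplify the proofs and are very large. No numerical experiments were made, and we make no claim about practical performance. It remains open whether a formula with $\beta_k$ comparable to the FR value can reduce the factor $\exp(C\sqrt{\log2\kappa})$ to a power of $\log 2\kappa$, or remove it.
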